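\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,titlesec}
\titleformat{\section}{\large\bf}{\thesection}{1em}{}
\titleformat{\subsection}[runin]{\bf}{\thesubsection}{1em}{}[.]
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\Ntot}{\mathcal N_{\rm tot}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dirac}{\boldsymbol\delta}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bf\large Self-averaging of the number of equilibria of a massless
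elastic string\\ with many components, at arbitrarily weak disorder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We count the equilibria of a discrete elastic string with $L$ sites and $N$
components in a smooth isotropic Gaussian potential with rapidly decaying
correlations. The string is fixed at one end, free at the other, and not
otherwise confined. The mean count is $\E|\det\cH|$, where $\cH$ is a
matrix-valued random Schr\"odinger operator. We prove that for every fixed
$N\ge N_0$ the ratio of the count to its mean tends to one almost surely as
$L\to\infty$. The generalized Lyapunov exponent of $\cH$ is therefore the exact
growth rate of the number of equilibria in a single sample. The threshold $N_0$
depends only on the shape of the correlator and on an upper bound for the
disorder strength, so the result holds at arbitrarily weak disorder. For
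$0<q<1$ and large $N$, the moment $\E|\det\cH|^q$ is likewise the almost sure
asymptotic value of a weighted count. For $0<q\le1$ we determine the growth rate
of this moment up to an error bounded in $N$. We also show that, for $N\ge N_0$,
a uniformly chosen equilibrium has asymptotically the Gaussian law of Larkin's
random force model.
\end{abstract}

\section{Introduction}

An elastic string in a random potential has many mechanical equilibria. The
Kac--Rice formula expresses their mean number through the spectral determinant
of a random Schr\"odinger operator. For a string with one component, Fyodorov,
Le Doussal, Rosso and Texier \cite{FLRT} identified the growth rate of this mean
with a generalized Lyapunov exponent. For $N\to\infty$ components the growth
rate, called the annealed complexity, was computed in \cite{FLD} and established
rigorously at fixed volume in \cite{BBM}. Fyodorov, Le Doussal and Ossipov
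\cite{FLO} extended the computation to the other moments of the determinant.

These are statements about averages, and an exponentially large average may be
carried by rare samples. Whether it gives the number of equilibria of a typical
sample was raised as an open question in \cite{FLD}. The corresponding statement
holds for pure spherical spin glasses, in the ranges treated in \cite{Sub,SZ}.
In a model of non-reciprocal random forces it is predicted to fail, except in a
limiting case \cite{LLR}. Those are mean-field models, whereas a long string is
an extended system. Exact formulas at finite $N$ have recently been found for
the density of states and the Lyapunov exponents of related white-noise
operators \cite{FLD26,F26,G26}, but they do not address the counting problem.

The aim of this paper is to answer the question for the massless string, at
fixed large $N$ and infinite length. A configuration is a sequence
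$u=(u_1,\dots,u_L)$ in $\mathbb R^N$, with energy
\be\label{energy}
{\sf H}[u]=\sum_{x=1}^L\Big(\frac12|u_x-u_{x-1}|^2+J\,V_x(u_x)\Big),
\qquad u_0=0 .
\ee
The $V_x$ are independent centered Gaussian fields with
\be
\E\,V_x(u)V_x(u')=N B\big(|u-u'|^2/N\big),\qquad 4B''(0)=1 .
\ee
{\it Throughout, $B$ is completely monotone and smooth on $[0,\infty)$, and it
decays with all its derivatives faster than any power.} Complete monotonicity is
the condition for $B$ to define a covariance for every $N$. An example is
$B(D)=\frac14e^{-D}$. The parameter $J>0$ is the ratio of disorder to stiffness,
and
\[
\eps=J^{2/3}
\]
is the inverse Larkin length. Collective pinning, where the continuum model
applies, is the regime $\eps\ll1$.

The Hessian of \eqref{energy} is
$\cH[u]=A\otimes1+\bigoplus_xW_x$, where $W_x=J\nabla^2V_x(u_x)$ and $A$ is minus
the lattice Laplacian with one fixed and one free end, so that $\det A=1$. At
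fixed $u$ the matrices $W_x$ are independent, with
\be\label{covW}
\E\,W_{ij}W_{kl}=\frac{J^2}N
(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}).
\ee
This is the discrete operator of \cite{FLO} with $d=c=t=1$ and $\mu=E=0$. We
define
\be
Y_q=\E|\det\cH|^q,\qquad
Z_q=\sum_{u:\,\nabla{\sf H}[u]=0}|\det\cH[u]|^{q-1}.
\ee
Thus $Z_1=\Ntot$ is the number of equilibria, and the Kac--Rice formula gives
$\E Z_q=Y_q$. Our main result is a law of large numbers.

\begin{theorem}\label{main}
Fix $B$ as above, $q\in(0,1]$ and $J_0<\infty$. There exist $N_0$ and $c>0$ such
that, for all $N\ge N_0$ and all $0<J\le J_0$,
\be
\E\,\Big|\frac{Z_q}{Y_q}-1\Big|\le K L^{-cN},
\ee
with $K$ independent of $L$. Moreover $Z_q/Y_q\to1$ almost surely as
$L\to\infty$. In particular, taking $q=1$,
\[
\Ntot/\E\,\Ntot\longrightarrow1\qquad\text{almost surely.}
\]
\end{theorem}

The growth rate is given by the next theorem. Here $\Sigma_q$ is the saddle point
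value predicted in \cite{FLO}, written explicitly in \eqref{Sigma} below.

\begin{theorem}\label{rate}
For $q\in(0,1]$, $0<J\le J_0$ and every $N\ge1$, the generalized Lyapunov
exponent $\Lambda_N(q)=\lim_{L\to\infty}L^{-1}\log Y_q$ exists, the difference
$\log Y_q-L\Lambda_N(q)$ is bounded in $L$, and
\be
|\Lambda_N(q)-N\Sigma_q|\le C(q,J_0)\,J^{2/3}.
\ee
\end{theorem}

For $N\ge N_0$ and $J\le J_0$ the two theorems give, almost surely,
\be
\lim_{L\to\infty}\frac{\log\Ntot}L=\Lambda_N(1)
=N\Big({\rm artanh}\,T-\frac{T}{2(2-T^2)}\Big)+O(J^{2/3}),\qquad
J^2=\frac{4T^3(2-T^2)}{1-T^2},
\ee
with $T\in(0,1)$. The bracket is asymptotic to $\frac38J^{2/3}$ at weak disorder.
The first equality is exact at finite $N$. Theorem \ref{main} also determines
what a typical equilibrium looks like.

\begin{corollary}\label{larkin}
Under the assumptions of Theorem \ref{main} with $q=1$, sample the disorder and
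then an equilibrium $u$ uniformly at random. The law of $(u,\cH[u])$ is within
$KL^{-cN}$, in total variation, of the following product law. The components of
$Au$ are independent centered Gaussians of variance $2J^2|B'(0)|$, and $\cH$ has
the law \eqref{covW} reweighted by $|\det\cH|/Y_1$.
\end{corollary}

The first factor is Larkin's random force model \cite{Lar}, whose roughness
exponent is $3/2$. We do not treat small $N$, a positive mass, other boundary
conditions, or the count of local minima alone.

Let us describe the method. Since $L\to\infty$ at fixed $N$, large $N$
asymptotics of the second moment do not suffice: any error per site, however
small, grows exponentially with $L$. We need estimates whose errors vanish
wherever two equilibria are far apart. There are three steps.

In Section \ref{sec:det} we show that weighting the disorder by $|\det\cH|^q$ is
close to adding a constant $\xi$ to the potential $W$. The discrepancy is
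$e^{O(N)}$ on a stretch of $N$ Larkin lengths, where the weight itself is of
order $e^{cN^2}$. In Section \ref{sec:one} we turn this into a bound along a
typical equilibrium that holds against all positions of a second one. In Section
\ref{sec:two} we show that the added curvature $\xi$ drives two equilibria apart
faster than their shared disorder can bind them. This rests on an explicit
function which is superharmonic for the random force and decreases under the
deterministic motion. Section \ref{sec:second} combines the three steps.

The overall scheme is that of the weak disorder theory of directed polymers
\cite{IS,Bol}, in its size-biased form \cite{Bir}. The explicit function is a
modification of the cone functions of Wojtkowski \cite{Woj}. The estimate of
Section \ref{sec:det} uses the standard fermionic duality for characteristic
polynomials, as in \cite{BH}.

{\bf Constants.} The letters $C,c$ and the symbols $O(\cdot)$, $\asymp$ refer to
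positive constants depending only on $B,q,J_0$. The letter $K$ denotes constants
that may also depend on $N$ and $J$, but never on $L$. From Section \ref{sec:one}
on, $N$ is large in terms of $B,q,J_0$, and $L$ is large in terms of all the
other parameters.

\section{Moments of the spectral determinant at finite $N$}\label{sec:det}

\subsection{The saddle point}
For $z=2\cosh\omega-2$ with $\omega=\omega_1+i\omega_2$ and $\omega_1>0$, the
resolvent of the infinite chain is
\[
(A_{\mathbb Z}+z)^{-1}_{xy}=Ge^{-\omega|x-y|},\qquad G=\frac1{2\sinh\omega}.
\]
The saddle point equations of \cite{FLO} in the complex phase say that
\be\label{saddle}
\xi:=z+J^2G\ \text{ is real},\qquad \xi=qJ^2\re G,\qquad \im z>0 .
\ee
They can be solved explicitly. For $T\in(0,1)$ let $h=1/(1+(1-q)T^2)$, so that
$\max(q,\frac12)\le h\le1$. By continuity we can fix $T$ with
\be\label{T}
J^2=4T^3(2-q)h\Big(\frac1{1-T^2}+h\Big).
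\ee
Put $\tanh\omega_1=T$ and $\cos\omega_2=h\sqrt{1-T^2}$, with
$0<\omega_2<\pi/2$. Then \eqref{T} reads $J^2=4T|\sinh\omega|^2$. Hence
$J^2G=2T\sinh\bar\omega$, and \eqref{saddle} holds with $\xi=2qhT^2$. Define
\be\label{Sigma}
f=\omega_1+\frac{J^2}2\re G^2,\qquad \Sigma_q=qf-\frac{\xi^2}{2J^2}.
\ee

For $J\le J_0$ the number $T$ stays away from $1$, and
$T^2\le\sin^2\omega_2\le3T^2$. Therefore
\[
T\asymp\omega_1\asymp\omega_2\asymp\eps,\qquad
\xi\asymp|z|\asymp\im z\asymp\eps^2 .
\]
We have $J^4\re G^2=(\xi/q)^2-(\im z)^2$ and $(\im z)^2\le J^2T$, which give
$\Sigma_q\ge qT/2$. Also $J^2\ge8T^3h^2$, so $\xi^2/J^2\le qT/2$, while
$\sqrt{2\xi/3}\ge2qT/\sqrt3$. We record
\be\label{margin}
\Sigma_q\ge c\eps,\qquad \xi\le2,\qquad
\frac{\xi^2}{J^2}\le0.44\sqrt{2\xi/3}.
\ee
The last inequality is what will make repulsion win over binding.

\subsection{A two-sided estimate}
Let $X_x=N\Tr W_x/((N+2)J^2)$ and $N'=N^2/(N+2)$. Then
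$\Cov(X_x,W_x)$ is the identity matrix and ${\rm Var}\,X_x=N'/J^2$. For an
interval $I$ of $n$ sites, with $X_I=\sum_{x\in I}X_x$, it follows that
\be\label{shift}
\E\big[P(W)e^{sX_I}\big]=e^{nN's^2/(2J^2)}\,\E P(W+s).
\ee
This holds for real $s$ and any nonnegative function $P$ of $(W_x)_{x\in I}$, and
for complex $s$ if $P$ is a polynomial.

Let $A_I$ be minus the Laplacian of $I$ with both ends free. For a symmetric
$2N\times2N$ matrix $S$ acting on the two end sites, set
\[
d_S(W)=\det(A_I\otimes1+W+S),\qquad [S]=|\det(S/\eps+i)| .
\]
Taking Schur complements of the parts $\cH_\pm$ of $\cH$ on either side of $I$
gives
\be\label{schur}
\det\cH=\det\cH_-\,\det\cH_+\;d_S(W),\qquad S=S_-\oplus S_+ ,
\ee
where $S_\pm$ is real symmetric and depends only on $\cH_\pm$.

\begin{proposition}\label{holder}
Let $N\ge1$ and $n\eps\ge C$, and let $S$ be real symmetric. Put
$\Delta=|d_S(W+\xi)|\,e^{-\xi X_I/q}$. Then, for all $r\in[q,2]$,
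\[
(\E\Delta^r)^{1/r}=\eps^N[S]\,e^{Nnf+O(N+n\eps)} .
\]
\end{proposition}

\begin{proof}
We first compare $S$ with the absorbing boundary condition $S=m:=1-e^{-\omega}$.
For this condition $(A_I+z+m)^{-1}$ is the restriction to $I$ of
$(A_{\mathbb Z}+z)^{-1}$, so
\[
|d_m(z)|=|e^{n\omega}(1-e^{-2\omega})|^N=\eps^Ne^{Nn\omega_1+O(N)} .
\]
Let $U_W$ be the Schur complement of $A_I\otimes1+W$ onto the end sites. Then
$d_S/d_m=\det(U_W+S)/\det(U_W+m)$. For real $W$ the Cauchy--Binet formula gives
$|\det(U_W+S)|\le\eps^{2N}[U_W][S]$. Since $|m|\asymp\im m\asymp\eps$, we also
have $|\det(U_W+m)|\ge C^{-N}\eps^{2N}[U_W]$. Thus
\be\label{bc1}
|d_S(W)|\le C^N[S]\,|d_m(W)|\qquad(W\text{ real}).
\ee
For $W=z$, the matrix $(U_z+m)^{-1}$ has diagonal entries $G$ and off-diagonal
entries $Ge^{-\omega(n-1)}$. Hence $U_z=m'+O(\eps e^{-(n-1)\omega_1})$, where
$m'=e^\omega-1$ and $|m'|\asymp\im m'\asymp\eps$. For $n\eps\ge C$ the error is
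at most $\frac12\im m'$. Then $|\det(U_z+S)|\ge2^{-2N}|\det(m'+S)|$, and
\be\label{bc2}
|d_S(z)|\ge C^{-N}[S]\,|d_m(z)| .
\ee

In Appendix \ref{app:dual} we prove that
\be\label{dual}
\E\,d_S(W+z)=d_S(z),\qquad
\E\,|d_m(W+\xi-2\xi/q)|^2\le|d_m(z)|^2\,e^{-nNJ^2|G|^2+Cn\eps}.
\ee
Recall that $\xi/q=J^2\re G$ and $\xi-J^2G=z$. By \eqref{shift},
\[
\E\Delta\ge\big|\E\,d_S(W+\xi)e^{-J^2GX_I}\big|
=e^{nN'J^2\re G^2/2}\,|d_S(z)| .
\]
By \eqref{shift}, \eqref{bc1} and \eqref{dual},
\[
\E\Delta^2=e^{2nN'J^2(\re G)^2}\,\E|d_S(W+\xi-2\xi/q)|^2
\le C^N[S]^2|d_m(z)|^2e^{nNJ^2\re G^2+Cn\eps}.
\]
Since $|N-N'|\le2$ and $J^2|G|^2=T$, these bounds and \eqref{bc2} prove the claim
for $1\le r\le2$. H\"older's inequality
$\|\Delta\|_1\le\|\Delta\|_q^a\|\Delta\|_2^{1-a}$, with $a=q/(2-q)$, extends it
down to $r=q$.
\end{proof}

\subsection{Proof of Theorem \ref{rate}}
By \eqref{shift} we have $\E\Delta^q=e^{nN'\xi^2/(2J^2)}\E|d_S(W)|^q$. Therefore
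\be\label{block}
\E|d_S(W)|^q=(\eps^N[S])^q\,e^{Nn\Sigma_q+O(N+n\eps)} .
\ee
Apply this to an interval of fixed length $n$ with $L_1\ge0$ sites on its left
and $L_2\ge0$ on its right. By \eqref{schur} and $[S]=[S_-][S_+]$, the quantity
$\log Y_q(L_1+n+L_2)$ is within $K$ of a function of $L_1$ plus a function of
$L_2$. Hence $L\mapsto\log Y_q(L+n)$ is additive up to a bounded error, and so
it is within a constant of a linear function $L\Lambda_N(q)$. Now apply
\eqref{block} to the whole string and let $L\to\infty$. This gives
$\Lambda_N(q)=N\Sigma_q+O(\eps)$. \qed

\section{The disorder seen from one equilibrium}\label{sec:one}

\subsection{Martingale representation of the weight}
Realize $V_x$ as the increment over $[x-1,x]$ of a Brownian motion $\mathcal V_\tau$
with values in smooth fields, and let $\cF_\tau$ be its filtration. For a fixed
configuration $u$, the variables $W_x$ and $X_x$ become increments of Brownian
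motions $W(\tau)$ and $X(\tau)$. The martingale
\[
\cM_\tau=\E\big[\,|\det\cH[u]|^q\,\big|\,\cF_\tau\big]/Y_q
\]
is positive and adapted to $W(\cdot)$. We can therefore write
\be\label{M}
d\cM=\cM\,(\xi\,dX+dM),\qquad dM=\Tr(a_\tau\,dW),
\ee
with $a_\tau$ an adapted symmetric matrix. The term $\xi\,dX$ alone would shift
$W$ by $\xi$, and $M$ is the remainder. Let
$\beta_x=\langle M\rangle_x-\langle M\rangle_{x-1}$, taken as a nonnegative
adapted Borel functional of $W(\cdot)$. Let $\hat\PP=\cM_L\,\PP$.

The determinant is a polynomial of degree at most $N$ in $W_x$. These polynomials
form a finite-dimensional space, so each satisfies
$|P(W)|^q\le K(1+\|W\|)^N\,\E|P|^q$. Averaging over the later sites gives
\be\label{crude}
\cM_x/\cM_{x-1}\le K(1+\|W_x\|)^N .
\ee

Cut the string into consecutive blocks $I_1,I_2,\dots$ of lengths between
$N/\eps$ and $3N/\eps$, and put $Q_b=\sum_{x\in I_b}\beta_x$.

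\begin{lemma}\label{bracket}
If $I_b=(x,y]$, then $\hat\E[e^{Q_b/12}\,|\,\cF_x]\le e^{CN}$.
\end{lemma}

\begin{proof}
Write $I=I_b$ and $s=\xi^2\,{\rm Var}X_I$, and let
${\sf R}=(\cM_y/\cM_x)\,e^{-\xi X_I+s/2}$. By \eqref{shift} and Proposition
\ref{holder}, for every real $S$,
\[
\frac{\E\big[|d_S(W)|^{2q}e^{-\xi X_I+s/2}\big]}{(\E|d_S(W)|^q)^2}
=\frac{\E\Delta^{2q}}{(\E\Delta^q)^2}\le e^{CN}.
\]
Use \eqref{schur}, and Minkowski's inequality for the average over the sites to
the right of $I$. This gives
\[
\hat\E[{\sf R}\,|\,\cF_x]
=\E\big[(\cM_y/\cM_x)^2e^{-\xi X_I+s/2}\,\big|\,\cF_x\big]\le e^{CN}.
\]
By Girsanov's theorem $\hat M=M-\langle M,\xi X+M\rangle$ is a local martingale
under $\hat\PP$, and $\log{\sf R}=\hat M_y-\hat M_x+Q_b/2$. Thus
${\sf R}^{-1/2}e^{Q_b/8}$ is the stochastic exponential of $-\hat M/2$ over the
block, and has conditional mean at most one. Apply H\"older's inequality to
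$e^{Q_b/12}=({\sf R}^{-1/2}e^{Q_b/8})^{2/3}\,{\sf R}^{1/3}$.
\end{proof}

\subsection{Good equilibria}
Let $\eta>0$ be a constant, to be fixed in Section \ref{sec:second}. Let
$\cG=\cG(u)$ be the event that the following three conditions hold.
\begin{itemize}
\item[(G1)] For every choice of block indices $b_1<\dots<b_l$, with $b_0=0$,
\[
\sum_{j=1}^lQ_{b_j}\le C_0\sum_{j=1}^l\big(N+\log(b_j-b_{j-1})\big)
+12\eta N\log L .
\]
\item[(G2)] $|\det\cH[u]|\ge1$.
\item[(G3)] For each $x$, the second and third derivatives of $JV_x$ have norm at
most $L$ on the unit ball around $u_x$.
\end{itemize}
By Lemma \ref{bracket} and Markov's inequality, we can take $C_0$ independent of
$\eta$ such that a given choice of indices violates (G1) with
$\hat\PP$-probability at most $L^{-\eta N}\prod_j(2(b_j-b_{j-1}))^{-2}$. The sum
of these products over all choices is at most $\sum_{l\ge1}(\pi^2/24)^l<1$.

Condition (G2) fails with $\hat\PP$-probability at most $1/Y_q$. This is
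exponentially small in $L$, by Theorem \ref{rate} and \eqref{margin}. The same is
true for (G3), by \eqref{crude} and the Gaussian tail of the supremum of a smooth
Gaussian field. Hence
\be\label{good}
\hat\PP(\cG^c)\le KL^{-\eta N}.
\ee

\subsection{A bound against every second configuration}
Let $w_x,\dots,w_y$ be nonzero vectors, with $x<y$. They will be the
displacements between two equilibria. Put
\be\label{cost}
D_i=\frac{|w_i|^2}N,\qquad \nu_i=1+D_i,\qquad
\lambda_i=\Big|\log\frac{|w_i|}{|w_{i-1}|}\Big|,\qquad
\cD_{x,y}=\sum_{x<i\le y}\Big(\lambda_i+\frac\eps{\nu_i}\Big).
\ee
The cost $\cD$ charges a path both for staying close to the origin and for
changing its distance from it. For every $j\in[x,y]$,
\be\label{logcost}
\cD_{x,y}\ge\frac12\log\Big(1+\frac{\eps(y-x)}{\nu_j}\Big).
\ee
Indeed, let $t=\sum\lambda_i$ and $a=\eps(y-x)/\nu_j$. Then
$\nu_i\le\nu_je^{2t}$ for all $i$, so $\cD_{x,y}\ge t+ae^{-2t}$, while
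$\log(1+a)\le2t+ae^{-2t}$.

\begin{lemma}\label{path}
On $\cG$, for all $1\le x<y\le L$ and all such paths,
\[
\sum_{x<i<y}\nu_i^{-3}\beta_i\le\frac{CN}{\log N}\,\cD_{x,y}
+CN+C(1+\eta N)\log L .
\]
\end{lemma}

\begin{proof}
Write $\cD=\cD_{x,y}$. At most two blocks meet $(x,y]$ without lying in it. By
(G1) they contribute at most the last two terms. For each block inside $(x,y]$,
let $n_b=\min_{i\in I_b}\nu_i$. By \eqref{logcost} its cost is at least
$\frac12\log(1+N/n_b)\ge(\log N)/(2n_b)$. The set $E_t=\{b:n_b\le t\}$ therefore
satisfies $|E_t|\le2t\cD/\log N$.

Let $b<b'$ be consecutive elements of $E_t$. Apply \eqref{logcost} between sites
where their minima are attained. The cost of this stretch is at least
$\frac12\log(1+(b'-b-1)/t)\ge\frac12\log((b'-b)/t)$. These stretches do not
overlap, so the logarithms in (G1) for the set $E_t$ add up to at most
$\log L+|E_t|\log t+2\cD$. Thus, for $t\ge1$,
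\[
\sum_{b\in E_t}Q_b\le\frac{Ct(N+\log t)}{\log N}\,\cD+C\cD+C(1+\eta N)\log L .
\]
Insert this in $\sum_bn_b^{-3}Q_b=\int_1^\infty3t^{-4}\sum_{b\in E_t}Q_b\,dt$.
\end{proof}

\section{The separation between two equilibria}\label{sec:two}

\subsection{Kac--Rice formulas}
We use the following facts \cite[Theorem 6.4, Propositions 6.5 and 6.11]{AW}. Let
$\Phi$ be a smooth Gaussian field from an open subset of $\mathbb R^n$ to
$\mathbb R^{n'}$ with nondegenerate one-point laws. If $n'>n$, it almost surely
has no zero. If $n'=n$, its zeros are almost surely nondegenerate, and
\[
\E\sum_{\Phi(u)=0}g(u)=\int\E\big[g(u)\,|\det\Phi'(u)|\,\dirac(\Phi(u))\big]\,du .
\]
Here $\dirac$ stands for conditioning on the value zero and multiplying by the
density there. The weight $g\ge0$ may be any Borel function of $u$ and of the
underlying Gaussian field; the extension from continuous weights is by a
monotone class argument.

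Consider the normalized count of good equilibria,
\[
Z=\frac1{Y_q}\sum_{\nabla{\sf H}[u]=0}|\det\cH[u]|^{q-1}\,1_{\cG(u)} .
\]
We have $\nabla{\sf H}[u]=Au+J\nabla V(u)$, the fields $V_x$ are stationary, and
$\det A=1$. The integral over $u$ therefore removes the delta function:
\be\label{first}
\E Z_q=Y_q,\qquad \E Z=\hat\PP(\cG).
\ee

For the second moment, let $u$ and $u+w$ be distinct equilibria, with $w_0=0$.
We make two observations.

First, almost surely all $w_x$ with $x\ge1$ are nonzero. Suppose that they vanish
exactly on a nonempty proper set $E$ of sites, and choose $x\in E$ adjacent to a
site outside $E$. The two equations at $x$ impose the nontrivial constraint
$(Aw)_x=0$. The pair then has $2NL-N|E|-N$ free coordinates and must satisfy
$2NL-N|E|$ nondegenerate Gaussian equations. This has probability zero.

Second, $|w_1|>e^{-L^2}$ on $\cG(u)$. Otherwise (G3) and the equilibrium equations
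give $|w_{x+1}|\le(L+2)|w_x|+|w_{x-1}|$ by induction, so $|w|\le e^{-L^2/2}$.
Taylor's formula gives $|\cH[u]w|\le L|w|^2$. But (G2) and (G3) give
$|\cH[u]w|\ge(L+4)^{-NL}|w|$, a contradiction for large $L$.

Now apply the Kac--Rice formula to pairs, and integrate over $u$ at fixed $w$ as
before. What remains is $\dirac(Aw+F)$, where
$F_x=J(\nabla V_x(w_x)-\nabla V_x(0))$. The integrals over $w_2,\dots,w_L$ remove,
with unit Jacobian, the delta functions at all sites but the last. They produce
the Markov chain
\be\label{chain}
p_0=w_1,\qquad p_x=p_{x-1}+F_x,\qquad w_{x+1}=w_x+p_x .
\ee
By (G2) each term of $Z$ is at most $1/Y_q$. Hence
\be\label{second}
\E Z^2\le\frac1{Y_q}+\cI,\qquad
\cI=\int_{|w_1|>e^{-L^2}}dw_1\;
\E\big[\cM_L\cM'_L\,1_{\cG}1_{\cG'}\,\dirac(p_L)\big].
\ee
Unprimed quantities refer to the configuration $0$ and primed ones to $w$. As
$w_x$ is $\cF_{x-1}$-measurable, $W'(\cdot)$ is an $\cF$-Brownian motion with the
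same law as $W(\cdot)$. So \eqref{M} and \eqref{crude} also hold for the primed
quantities.

\subsection{Covariances at one site}
Fix $w_x=w\ne0$, and write $D=|w|^2/N$, $\nu=1+D$ and $e=w/|w|$. Put
\[
\rho=4B''(D),\qquad \kappa=\frac1D\int_0^D4B''(s)\,ds .
\]
Since $B''$ is positive, decreasing and integrable, $0<\rho\le\kappa\le1$ and
$\kappa\asymp1/\nu$. Let $a,b$ be symmetric matrices, write $a_e=e\cdot ae$, and
let dots denote derivatives in $D$. Differentiating the covariance of $V$ gives
\begin{align}
{\sf C}:=\Cov(F)&=J^2D\,(\kappa+2\rho\,ee^{\sf T}),\label{covF}\\
\Cov(\Tr aW,F)=\Cov(\Tr aW',F)&=\frac{J^2}N
\big[\rho(\Tr a+2a)+2D\dot\rho\,a_e\big]w,\nonumber\\
\Cov(\Tr aW,\Tr bW')&=\frac{J^2}N\big[\rho(\Tr a\Tr b+2\Tr ab)
+4D^2\ddot\rho\,a_eb_e\nonumber\\
&\qquad\quad+2D\dot\rho\,(b_e\Tr a+a_e\Tr b+4(ab)_e)\big].\nonumber
\end{align}
The variance of $\Tr aW$ is $\frac{J^2}N((\Tr a)^2+2\Tr a^2)$. By the decay of
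$B$ it follows that, uniformly in $N$,
\be\label{corr}
\text{linear functionals of two different members of $\{W,W',F\}$ have
correlation }O(\nu^{-3}).
\ee
Taking $a=b=1$ gives
\be\label{covX}
\Cov(X,X')=\frac N{J^2}\big(\rho+O(\nu^{-3}/N)\big),\qquad
\Cov(X+X',F)=2\big(\rho+O(\nu^{-3}/N)\big)w .
\ee

\subsection{A Lyapunov function}
Write $|w\wedge p|^2=|w|^2|p|^2-(w\cdot p)^2$ and define
\be
\Psi(w,p)=w\cdot p+\sqrt{(w\cdot p)^2+3|w\wedge p|^2},\qquad
\phi=\Psi^{-k},\qquad k=0.48N .
\ee
The function $\phi$ is rotation invariant and homogeneous of degree $-k$ in each
argument. It decreases when $p$ moves in the direction $w$, and
$\phi\ge(3|w||p|)^{-k}$. As a function of $p$ it is singular only on the
half-line opposite to $w$. The singularity is at worst $|p_\perp|^{-2k}$, where
$p_\perp$ is the component orthogonal to $w$, and this is locally integrable. The
two main properties of $\phi$ are proved in Appendix \ref{app:phi}.

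\begin{lemma}\label{phi}
Let $w,p$ be linearly independent, and let $g=\nabla_p\log\phi$. Then, with
${\sf C}$ as in \eqref{covF},
\be\label{super}
\tfrac12\Tr({\sf C}\,\nabla_p^2\phi)\le-c\,(g\cdot{\sf C}g)\,\phi .
\ee
Moreover, for $0\le\theta\le6$,
\be\label{cone}
\phi(w,p+\theta w)\le\phi(w-p,p)\,
\exp\Big(-0.56N\sqrt{\theta/3}-0.07N\Big|\log\frac{|w|}{|w-p|}\Big|\Big).
\ee
\end{lemma}

Along the chain \eqref{chain}, $w_x$ and $p_x$ are almost surely linearly
independent for $x\ge1$. Denote the weight gained at site $i$ by
\[
m_i=\frac{\cM_i\,\cM'_i}{\cM_{i-1}\,\cM'_{i-1}} .
\]

\begin{lemma}\label{step}
There are constants $\delta,C_1>0$, depending only on $B,q,J_0$, such that for
$i\ge2$ the number $\theta_i=2\xi\rho(D_i)+\delta\eps^2\nu_i^{-2}$ is at most $6$
and
\[
\E\Big[m_i\,e^{-C_1\nu_i^{-3}(\beta_i+\beta'_i)}\phi(w_i,p_i)\,\Big|\,\cF_{i-1}\Big]
\le e^{0.5N\sqrt{\theta_i/3}}\,\phi(w_i,p_{i-1}+\theta_iw_i).
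\]
\end{lemma}

\begin{proof}
Drop the index $i$ and let $s=\tau-(i-1)\in[0,1]$. The force $F(s)$ is a Brownian
motion with covariance ${\sf C}$. The process
$P_s=p_{i-1}+F(s)+(1-s)\theta w$ runs from $p_{i-1}+\theta w$ to $p_i$. It avoids
the singular half-line, because its component orthogonal to $w$ never vanishes.
Write $\|g\|^2=g\cdot{\sf C}g$, with $g$ evaluated at $(w,P_s)$, and
$\chi\,ds=d\langle M\rangle+d\langle M'\rangle$. By It\^o's formula and
\eqref{super}, the drift of $\Theta=\cM\cM'\phi(w,P_s)$ is at most $\Theta$ times
\[
d\langle\xi X+M,\,\xi X'+M'\rangle
+\Big\{g\cdot d\langle F,\,\xi(X+X')+M+M'\rangle
-\theta\,g\cdot w\,ds-c\|g\|^2ds\Big\}.
\]
Let $0<\delta<1$ and $N\ge1/\delta$. Note that
$\xi^2d\langle X\rangle\le CN\eps\,ds$. By \eqref{corr} and \eqref{covX}, the
first term is at most
\be\label{drift}
\Big(\frac{N\rho\,\xi^2}{J^2}+C\delta N\eps\,\nu^{-3}
+C\delta^{-1}\nu^{-3}\chi\Big)ds .
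\ee
In the braces, the main term $2\xi\rho\,g\cdot w$ from \eqref{covX} cancels
against $\theta$. Also $|g\cdot w|\le C\|g\|\sqrt{N\nu}/J$, by \eqref{covF}.
Since $J^2=\eps^3$, the braces are at most
\[
\Big(C\|g\|\big(\delta\sqrt{N\eps}\,\nu^{-3/2}+\nu^{-3}\sqrt\chi\big)
-c\|g\|^2\Big)ds
\le C\nu^{-3}\big(\delta^2N\eps+\chi\big)ds .
\]
So \eqref{drift} bounds the whole expression, after enlarging $C$.

By \eqref{margin} and $\rho\le1$, the first term in \eqref{drift} is at most
$0.44N\sqrt{\theta/3}$. Since $\sqrt\theta\ge\sqrt\delta\,\eps/\nu$, the second is
at most $C\sqrt\delta\,N\sqrt\theta$. Fix $\delta$ so small that this is at most
$0.06N\sqrt{\theta/3}$ and that $\theta\le6$. Put $C_1=C/\delta$. Then
\[
\Theta_s\exp\Big(-0.5Ns\sqrt{\theta/3}-C_1\nu^{-3}\int_0^s\chi\Big)
\]
is a nonnegative local supermartingale, hence a supermartingale.
\end{proof}

We now alternate Lemma \ref{step} with \eqref{cone}, using
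$w_i-p_{i-1}=w_{i-1}$. Each site leaves a surplus of at least
$0.06N\sqrt{\theta_i/3}+0.07N\lambda_i$ in the exponent. Put
$2c_1=\min(0.03,\,0.06\sqrt{\delta/3})$. For $1\le x<y\le L$ we obtain
\be\label{middle}
\E\Big[\prod_{x<i<y}\!\big(m_i\,e^{-C_1\nu_i^{-3}(\beta_i+\beta_i')}\big)\;
e^{2c_1N\cD_{x,y}+0.04N\sum_{x<i\le y}\lambda_i}\,
\phi(w_y,p_{y-1}+\theta_yw_y)\,\Big|\,\cF_x\Big]\le\phi(w_x,p_x).
\ee

\section{The second moment}\label{sec:second}

\subsection{Near and far sites}
Call a site $i$ {\it near} if $|w_i|<R:=L^{1/N}$, and {\it far} otherwise. Let
$\gamma_b$ be the centered Gaussian density on $\mathbb R^N$ with covariance $b$
times the identity, and let $\sigma(w)=\min(1,|w|)$. There is a sequence
$\delta_L$, decaying faster than any power of $L$ at fixed $N$ and $J$, such that
\be\label{kernel}
\E[m_i\,;\,F_i\in dF\,|\,\cF_{i-1}]\le
\begin{cases}
(1+\delta_L)\,\gamma_v(F)\,dF&\text{if $i$ is far},\\
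K\,\gamma_{K\sigma(w_i)^2}(F)\,dF&\text{if $i$ is near},
\end{cases}
\ee
where $v=v_L\to4J^2|B'(0)|$.

To see the first bound, note that at a far site the covariance of $(W,W',F)$
differs from its limit as $w\to\infty$ by less than any power of $L$. The limit
is nondegenerate and block diagonal. Hence the density of $(W,W',F)$ is at most
$1+K\delta'$ times the density whose covariance is $1+\delta'$ times the limit,
with $\delta'$ smaller than any power of $L$. Under the latter density the three
variables are independent. By \eqref{crude}, the ratios $\cM_i/\cM_{i-1}$ and
$\cM'_i/\cM'_{i-1}$ then have mean at most $1+K\delta'$.

For the second bound, $K^{-1}\sigma^2\le{\sf C}\le K\sigma^2$ by \eqref{covF}.
Gaussian regression and \eqref{crude} bound the conditional mean of $m_i$ given
$F$ by $K(1+|F|/\sigma)^{2N}$. This factor is absorbed by widening the Gaussian.

\subsection{Decomposition by the first and last near sites}
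Write $\cI=\cI_\emptyset+\sum_{x\le y}\cI_{x,y}$. Here $\cI_\emptyset$ comes from
paths with no near site, and $\cI_{x,y}$ from paths whose first and last near
sites are $x$ and $y$. By \eqref{kernel},
\be\label{empty}
\cI_\emptyset\le(1+\delta_L)^L\int\gamma_{vL}(w_1)\,dw_1=(1+\delta_L)^L .
\ee

{\bf The sites up to $x$.} The recursion \eqref{chain} gives
\[
w_x=xw_1+\sum_{i<x}(x-i)F_i,\qquad p_{x-1}=\frac{w_x}x+\sum_{i<x}\frac ixF_i .
\]
Use \eqref{kernel} at the sites $1,\dots,x$ and integrate over $w_1$. The weighted
law of $(w_x,p_x)$ is then at most
\be\label{left}
Kx^{-N}\gamma_b(p-w/x)\,1_{|w|<R}\,dw\,dp,\qquad
b=K\sigma(w)^2+v\sum_{i<x}(i/x)^2 ,
\ee
with the further restriction $|w|>e^{-L^2}$ if $x=1$. If $y=x$, the remaining
sites add $v(L-x)$ to the variance $b$, and the total is at least $L/K$. Hence
\be\label{diag}
\cI_{x,x}\le KR^NL^{-N/2}=KL^{1-N/2}.
\ee

{\bf The sites from $y$ on.} Let $x<y$ and $n=L-y$. Given $\cF_{y-1}$, the sites
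$y,\dots,L$ together with $\dirac(p_L)$ contribute at most
$K\gamma_{b'}(p_{y-1})$, where $b'=K\sigma(w_y)^2+vn$. The bound
$\phi\ge(3|w||p|)^{-k}$ gives, for $0\le\theta\le6$,
\[
\frac{\gamma_{b'}(p)}{\phi(w,p+\theta w)}\le
K\,b'^{-N/2}|w|^k\big(\sqrt{b'}+|w|\big)^k .
\]
We have $R^{2k}\le L$, $N-2k=0.04N$ and $(N-k)/2\ge N/4$. So the contribution is
at most
\be\label{right}
KL\,(n+1)^{-N/4}\,\sigma(w_y)^{-0.04N}\,\phi(w_y,p_{y-1}+\theta_yw_y).
\ee
Here $\sigma(w_y)^{-1}\le\sigma(w_x)^{-1}\exp\sum_{x<i\le y}\lambda_i$.

{\bf The sites in between.} Take $N$ so large that $2C_1C/\log N\le c_1$, with
$C$ from Lemma \ref{path}. Apply that lemma to both configurations. Also, by
\eqref{logcost} and $\nu_x\le1+R^2$, we have
$e^{-c_1N\cD_{x,y}}\le KL(y-x)^{-c_1N/2}$. Together these give
\be\label{indicator}
1_{\cG}1_{\cG'}\le KL^{C(1+\eta N)}(y-x)^{-c_1N/2}
\exp\Big(2c_1N\cD_{x,y}-C_1\sum_{x<i<y}\nu_i^{-3}(\beta_i+\beta_i')\Big),
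\ee
where $C$ does not depend on $\eta$.

The right side of \eqref{indicator} is $\cF_{y-1}$-measurable. We may therefore
insert it in $\cI_{x,y}$ and then apply \eqref{right}, \eqref{middle} and
\eqref{left}, in this order. What remains is the integral of
$\sigma(w)^{-0.04N}\phi(w,p)$ against \eqref{left}. By the monotonicity,
homogeneity and local integrability of $\phi$,
\[
\int\gamma_b(p-w/x)\,\phi(w,p)\,dp\le\int\gamma_b(p)\,\phi(w,p)\,dp
=K\big(|w|\sqrt b\big)^{-k}.
\]
If $x\ge2$, then $b\ge v/4$. The singularity at $w=0$ is $|w|^{-0.52N}$, and the
integral over $w$ is at most $KL$. If $x=1$, the singularity is $|w|^{-N}$, and
the cutoff $|w|>e^{-L^2}$ bounds the integral by $KL^2$. We conclude that
\be\label{offdiag}
\cI_{x,y}\le KL^{C(1+\eta N)}\;x^{-N}\,(y-x)^{-c_1N/2}\,(L-y+1)^{-N/4}.
\ee

\subsection{Proof of Theorem \ref{main}}
One of $x$, $y-x$ and $L-y+1$ is at least $L/3$. Fix $\eta=c_1/(8C)$, with
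$C\ge1$ as in \eqref{offdiag}. Summing \eqref{empty}, \eqref{diag} and
\eqref{offdiag} gives $\cI\le1+KL^{-c_1N/4}$ for large $N$. By \eqref{good},
\eqref{first} and \eqref{second},
\[
\E(Z-1)^2\le KL^{-\eta N},\qquad
\E\,|Z_q/Y_q-Z|=\hat\PP(\cG^c)\le KL^{-\eta N}.
\]
This proves the stated bound with $c=\eta/2$. Every condition imposed on $N$
involved only $B$, $q$ and $J_0$. If also $cN>1$, the bound is summable in $L$,
which gives almost sure convergence. \qed

\subsection{Proof of Corollary \ref{larkin}}
The energy almost surely tends to $+\infty$ as $|u|\to\infty$, so $\Ntot\ge1$.
Let $g$ be a Borel function with $|g|\le1$, and let $Z[g]=\sum g(u,\cH[u])$, the
sum running over equilibria. The gradient and Hessian of $V_x$ at one point are
independent. Hence, by the Kac--Rice formula, $\E Z[g]/Y_1$ is the mean of $g$
under the stated product law. Finally,
\[
\Big|\E\frac{Z[g]}{\Ntot}-\frac{\E Z[g]}{Y_1}\Big|
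\le\E\,\Big|1-\frac{\Ntot}{Y_1}\Big|\le KL^{-cN}. \tag*{\qedsymbol}
\]

\appendix

\section{Fermionic duality: proof of \eqref{dual}}\label{app:dual}

Introduce Grassmann vectors $\psi_1,\dots,\psi_4$ with $N$ components at each
site of $I$. A determinant $\det H$ is the Berezin integral of
$e^{\psi_1\cdot H\psi_2}$. The tensor \eqref{covW} is totally symmetric, so
$\E(\psi_1\cdot W\psi_2)^2=0$ and $\E e^{\psi_1\cdot W\psi_2}=1$. This proves the
first identity in \eqref{dual}, a well-known property of Gaussian Hessians.

For the second statement, represent $d_m$ by $\psi_1,\psi_2$ and its complex
conjugate by $\psi_3,\psi_4$. With $P_{ab}=\psi_a\cdot\psi_b$ we have, at each
site,
\[
\E\,e^{\psi_1\cdot W\psi_2+\psi_3\cdot W\psi_4}
=\exp\Big(\frac{J^2}N(P_{12}P_{34}-P_{13}P_{24}+P_{14}P_{23})\Big)
=\E\exp\sum_{a<b}\Omega(\zeta)_{ab}P_{ab}.
\]
Here $\zeta\in\mathbb C^3$ is Gaussian with density proportional to
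$e^{-N|\zeta|^2/J^2}$, and $\Omega(\zeta)$ is the antisymmetric $4\times4$ matrix
with
\[
(\Omega_{12},\Omega_{13},\Omega_{14})=(\zeta_1,\zeta_2,\zeta_3),\qquad
(\Omega_{34},\Omega_{24},\Omega_{23})=(\bar\zeta_1,-\bar\zeta_2,\bar\zeta_3).
\]
By \eqref{saddle}, $\xi-2\xi/q=z-J^2\bar G$. We absorb $-J^2\bar G$ into
$\zeta_1$, which multiplies the density at each site by
$\exp(-2N\re(G\zeta_1)-NJ^2|G|^2)$. The Berezin integral now factorizes over the
$N$ components into the $N$-th power of a Pfaffian. Taking absolute values,
\be\label{pf}
\frac{\E|d_m(W+\xi-2\xi/q)|^2}{|d_m(z)|^2}\le e^{-nNJ^2|G|^2}\,
\E\Big[e^{-2N\sum_x\re(G\zeta_{x,1})}\,
\big|\det(1+{\sf T}^{-1}\Omega)\big|^{N/2}\Big].
\ee
In this formula $\Omega=\bigoplus_{x\in I}\Omega(\zeta_x)$, and
\[
{\sf T}=\begin{pmatrix}0&A_{\mathbb Z}+z\\-A_{\mathbb Z}-z&0\end{pmatrix}\oplus
\begin{pmatrix}0&A_{\mathbb Z}+\bar z\\-A_{\mathbb Z}-\bar z&0\end{pmatrix}.
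\]
The absorbing boundary condition is what allows us to use the infinite chain.

Let $\Gamma=|A_{\mathbb Z}+z|^{-1}$, a real positive convolution operator. Then
${\sf T}^{-1}=\Gamma^{1/2}{\sf U}\,\Gamma^{1/2}$ with ${\sf U}$ unitary. So the
determinant in \eqref{pf} equals $\det(1+{\sf K})$, where
${\sf K}={\sf U}\,\Gamma^{1/2}\Omega\,\Gamma^{1/2}$ has finite rank. The
inequality $\log t\le t-1$, applied to $(1+{\sf K})^*(1+{\sf K})$, gives
\[
\log|\det(1+{\sf K})|\le\re\Tr{\sf K}+\tfrac12\Tr{\sf K}^*{\sf K}
=4\sum_x\re(G\zeta_{x,1})+2\sum_{x,y}\Gamma_{xy}^2\;\zeta_x\cdot\bar\zeta_y .
\]
The linear terms cancel in \eqref{pf}. The remaining Gaussian integral is
\[
\det(1-\Pi)^{-3}=\exp\Big(3\sum_{j\ge1}\frac{\Tr\Pi^j}j\Big),\qquad
\Pi=(J^2\Gamma_{xy}^2)_{x,y\in I},
\]
provided the series converges. It does not depend on $N$.

Put $\pi_x=J^2\Gamma_{0x}^2$. By \eqref{saddle},
\[
\sum_{x\in\mathbb Z}\pi_x=J^2\big(|A_{\mathbb Z}+z|^{-2}\big)_{00}
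=-\frac{J^2\im G}{\im z}=1 .
\]
Thus $\pi$ is a probability distribution, and its largest atom is $\pi_0$. Since
$|2-2\cos\vartheta+z|\ge c(\vartheta^2+\eps^2)$ on the Brillouin zone, we have
$\Gamma_{00}\le C/\eps$ and $\pi_0\le C\eps$. Moreover $\pi_0<1$, because $\Gamma$
is not diagonal. As $\pi_0$ is continuous in $T$ and tends to $0$ with $T$, we get
$1-\pi_0\ge c$.

Kesten's concentration inequality \cite{Kes} states that a distribution on
$\mathbb Z$ with largest atom $\pi_0$ satisfies
$\sup_x\pi^{*j}(x)\le C\pi_0/\sqrt{j(1-\pi_0)}$, with $C$ absolute. Hence
$\Tr\Pi^j\le n\,\pi^{*j}(0)\le Cn\eps/\sqrt j$. The series is at most $Cn\eps$,
which proves \eqref{dual}.

\section{The Lyapunov function: proof of Lemma \ref{phi}}\label{app:phi}

{\bf Random force.} Split $p=(p_\parallel,p_\perp)$ along $w$ and orthogonally to
it, and put $Y=(p_\parallel/\sqrt3,\,p_\perp)$. Then $\Psi=\sqrt3\,|w|\,\psi$ with
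$\psi=Y_1+|Y|$. We have
\[
\Delta_Y\psi=\frac{N-1}{|Y|},\qquad |\nabla_Y\psi|^2=\frac{2\psi}{|Y|}.
\]
Therefore $\phi_*=\Psi^{-k_*}$, with $k_*=(N-3)/2$, satisfies
$\Delta_Y\phi_*=0$. At fixed $p_\perp$ it is proportional to
$\exp(-k_*\,{\rm arsinh}(Y_1/|p_\perp|))$, which is convex in $Y_1$ when
$k_*\ge1$. Since $\rho\le\kappa$, formula \eqref{covF} gives
\[
\Tr({\sf C}\nabla_p^2\phi_*)=J^2D\big[\kappa\,\Delta_Y\phi_*
-2(\kappa-\rho)\,\partial_{p_\parallel}^2\phi_*\big]\le0 .
\]
Now $\phi=\phi_*^\alpha$ with $\alpha=k/k_*\le0.97$ for large $N$. Hence
$\Tr({\sf C}\nabla_p^2\phi)\le-\frac{1-\alpha}\alpha(g\cdot{\sf C}g)\,\phi$, which
is \eqref{super}.

\medskip
{\bf Deterministic motion.} The pairs $(w-p,p)$, $(w,p)$ and $(w,p+\theta w)$
share the value $\ell=|w\wedge p|$. Write their scalar products as
$\sqrt3\,\ell\sinh a$, with $a=a_-,a_0,a_+$ respectively. Then
$\Psi=\sqrt3\,\ell\,e^a$ and $a_-\le a_0\le a_+$. The successive increments of the
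scalar product are $|p|^2$ and $\theta|w|^2$. Also
$|w|^2|p|^2\ge\ell^2\cosh^2a_0$. Therefore
\[
(\sinh a_+-\sinh a_0)(\sinh a_0-\sinh a_-)\ge\frac\theta3\cosh^2a_0 .
\]
With $a_\pm=s\pm d$, the left side equals
\[
\sinh^2d\,\cosh^2a_0-(\sinh s-\cosh d\,\sinh a_0)^2 .
\]
Hence $\sinh d\ge\sqrt{\theta/3}$. Since ${\rm arsinh}\,t\ge0.8\,t$ for
$0\le t\le\sqrt2$, we obtain
\be\label{B1}
a_+-a_-\ge1.6\sqrt{\theta/3}.
\ee
Next, along $w_t=w-p+tp$ with $0\le t\le1$,
\[
\frac d{dt}\log\Psi(w_t,p)=\frac{|p|^2}{\sqrt{(w_t\cdot p)^2+3\ell^2}}
\ge\frac{|p|}{\sqrt3\,|w_t|}\ge\frac1{\sqrt3}\Big|\frac d{dt}\log|w_t|\Big| .
\]
Integrating,
\be\label{B2}
a_+-a_-\ge a_0-a_-\ge\frac1{\sqrt3}\Big|\log\frac{|w|}{|w-p|}\Big| .
\ee
Add $0.35N$ times \eqref{B1} to $0.13N$ times \eqref{B2}. As $k=0.48N$ and
$0.13/\sqrt3>0.07$, this gives \eqref{cone}.

\end{document}
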